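# EFFICIENCY LIMITS FOR LEAST SQUARES AND MINIMUM DISTANCE ESTIMATION OF THE BINORMAL ROC CURVE

Claude

*Autonomous unpublished manuscript*

Hsieh and Turnbull proposed estimating the parameters $(\mu,\sigma)$ of a binormal receiver operating characteristic (ROC) curve by generalized least squares at $k$ points of the empirical curve, or by minimum distance. We study how far these methods can be improved, for fixed parameters and sample sizes $m,n$ of the same order. First we show that the least squares estimator, given a consistent starting value, attains the semiparametric bound whenever its points have finite probits and become dense. The points may depend on the data and their number is unrestricted. In particular, Hsieh and Turnbull's adaptive procedure is efficient for every step $q=o(m)$, including $q=1$. Next we prove that grouping at $k$ fixed cutpoints adds at least $(C+o(1))k^{-2}$ to the asymptotic variance, and we find the sharp constant $C$. When $\sigma>1$, the limiting cutpoints of the adaptive procedure add at least order $k^{-1}$ in estimating $\sigma$. Finally, the sandwich covariance of weighted minimum distance estimation stays away from the bound, uniformly over all weights, unless the curve is the diagonal. For each smooth, positive, integrable weight we also construct distributions, not binormal, under which the criterion has at least order $\log n$ local minima.

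*Key words and phrases.* Binormal model, generalized least squares, grouped data, minimum distance, semiparametric efficiency.

**1. Introduction.** A diagnostic score has distribution function $F$ among healthy subjects and $G$ among diseased subjects. Its performance over all thresholds is summarized by the ROC curve or, equivalently, by the ordinal dominance curve (ODC) $FG^{-1}(t)$. We observe independent samples of sizes $m$ and $n$, with empirical distribution functions $F_m$ and $G_n$, and suppose that $n/m\to\lambda\in(0,\infty)$. In the binormal model an unknown increasing transformation makes both distributions normal, so that
$$FG^{-1}(t)=\Phi(\mu+\sigma\Phi^{-1}(t)),\qquad \theta=(\mu,\sigma)^T,\quad \sigma>0. \tag{1}$$

Hsieh and Turnbull (1996), cited below as HT, gave two ways of fitting (1). The first is a generalized least squares (GLS) regression of $\Phi^{-1}(F_mG_n^{-1}(\alpha_i))$ on $\Phi^{-1}(\alpha_i)$ at $k$ levels $\alpha_i$. For fixed $k$ they showed that it is asymptotically equivalent to the grouped likelihood method of Dorfman and Alf (1969), and they argued heuristically that it becomes efficient as $k$ grows. They also proposed placing a new level after every $q$ healthy observations, warned against small $q$, and left the choice of $q$ open. Their second method minimizes an $L_2$ distance between the empirical curve and (1). They left weighted distances and the computation of the minimizer for later study.

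Hsieh (1995, 1996) developed the GLS approach for related two-sample models. We know of no result for it that allows arbitrarily fine or data-dependent partitions. Iterative likelihood methods for ungrouped data were given by Cai and Moskowitz (2004) and Zhou and Lin (2008). Davidov and Nov (2012) studied minimum distance on the probit scale. Gneiting and Vogel (2018) extended the minimum distance theory and corrected a covariance formula in HT. In the one-sample location problem a suitable weight can make minimum distance efficient [Boos (1981)], and one might expect the same here.

Section 2 proves our main tool, a pointwise bound on the GLS weights that holds for every partition. The regression viewpoint used there follows Parzen (1979), and differential equations for efficient scores in transformation models appear in Bickel (1986). In Section 3 we show that no partition is too fine for first-order efficiency, and we find the least possible loss from $k$ cutpoints as $k\to\infty$. The form of that loss, and the quadrature argument for it, are due to Sacks and Ylvisaker (1966) for regression on a compact interval; see also Eubank (1981). Section 2 supplies the representing density and the tail control needed in our problem. Section 4 gives two lower bounds for the minimum distance method.

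**2. The information in a set of cutpoints.** By invariance we may take $G=\Phi$ and $F(x)=\Phi(\mu+\sigma x)$, with densities $g$ and $f$. Put
$$f_1=f/\lambda,\qquad f_2=g,\qquad \frac1h=\frac1{f_1}+\frac1{f_2},\qquad p(x)=1+|x|.$$
Let $\psi_j=-f_j'/f_j$, so that $\psi_1=\sigma(\mu+\sigma x)$ and $\psi_2=x$, and define
$$A_ju=-u''+\psi_ju'+\psi_j'u .$$
The constant $C$ may change from line to line.

Let $\mathcal H$ be the Hilbert space of pairs $s=(S_1,S_2)$ with $\int S_jf_j=0$ and $\|s\|^2=\sum_j\int S_j^2f_j<\infty$. With $s$ we associate
$$u_j(x)=\frac1{f_j(x)}\int_{-\infty}^xS_jf_j,\qquad\text{so that}\qquad S_j=u_j'-\psi_ju_j .$$
Then $u_1(x)+u_2(x)=\langle s,e_x\rangle$, where
$$e_x=\left(\frac{1_{(-\infty,x]}-F(x)}{f_1(x)},\ \frac{1_{(-\infty,x]}-G(x)}{f_2(x)}\right).$$
The kernel $K(x,y)=\langle e_x,e_y\rangle$ equals
$$K_1(x,y)+K_2(x,y)=\lambda\frac{F(x\wedge y)-F(x)F(y)}{f(x)f(y)}+\frac{G(x\wedge y)-G(x)G(y)}{g(x)g(y)} .$$
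By Mills' inequality, $K(x,x)\le C/h(x)$, and $K(x,y)$ is bounded when $x$ is bounded. The matrix $\Sigma$ in Lemma 3.1 of HT is $\sigma^2[K(x_i,x_j)]$, with $x_i=\Phi^{-1}(\alpha_i)$.

Given a nonempty closed set $Z\subset\mathbb R$ and an affine function $\ell$, we seek a signed measure $\nu$ on $Z$ such that
$$\int h^{-1/2}\,d|\nu|<\infty,\qquad \int K(x,y)\,\nu(dy)=\ell(x)\quad(x\in Z). \tag{2}$$
The element $s=\int e_x\,\nu(dx)$ then satisfies
$$dS_j=-\frac{d\nu}{f_j},\qquad u_j=\int K_j(\cdot,y)\,\nu(dy),\qquad u_1+u_2=\ell\ \text{ on }Z,\qquad \|s\|^2=\int\ell\,d\nu. \tag{3}$$
If $\ell=0$, then $s=0$ and hence $\nu=0$. Thus (2) has at most one solution. For finite $Z$ it is a square linear system, so it has exactly one. Its masses are the weights used by GLS.

LEMMA 2.1. *Let $Z=\{x_1<\dots<x_k\}$, with $x_0=-\infty$ and $x_{k+1}=\infty$. The masses of the solution of* (2) *satisfy*
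$$|\nu_i|\le C\,p(x_i)^4\,h(x_i)\min(1,\ x_{i+1}-x_{i-1}). \tag{4}$$
*Here $C$ does not depend on $k$ or $Z$, and is uniform for $(\theta,\lambda,\ell)$ in compact sets. Also $|u_j|\le Cp^2$, and $u_2\ge0$ when $\ell=1$.*

PROOF. Call the intervals $(x_{i-1},x_i)$ cells. On each cell $S_j$ is constant, so $A_ju_j=-S_j'=0$. At $x_i$ the derivative $u_j'$ jumps by $-\nu_i/f_j(x_i)$. On the end cells $u_j$ is a multiple of a Mills ratio, so $u_j$ and $u_j'$ are bounded there.

We first use a maximum principle. Set $w_1=u_1$ and $w_2=\ell-u_2$. These functions agree on $Z$, and the jumps of their derivatives have opposite signs. Take $b(x)=C+x^2$, with $C$ so large that $A_1b\ge0$ and $A_2b\ge|A_2\ell|$. Then $A_j(w_j-b)\le0$ on each cell.

Suppose the maximum of $w_j(x)-b(x)$ over $j$ and $x$ is positive. If it occurs at some $x_i$, both functions attain it there, and neither derivative can jump upward. Hence $\nu_i=0$, and both functions are smooth near $x_i$. Wherever the maximum occurs, therefore, $A_j(w_j-b)\ge\psi_j'(w_j-b)>0$ at that point, a contradiction. The same argument applies to $-w_j$, and so $|u_j|\le Cp^2$. When $\ell=1$ the argument also works with $b=1$, because $u_j\to0$ at $\pm\infty$. This gives $w_2\le1$, that is, $u_2\ge0$.

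Next we bound $S_j$. The function $J=f_1u_1'-f_2u_2'$ is continuous and vanishes at $\pm\infty$. On each cell $J'=\psi_1'f_1u_1-\psi_2'f_2u_2$. Integrating from $+\infty$ when $x\ge0$, and from $-\infty$ otherwise, gives $|J|\le Cp^2(f_1+f_2)$. By Rolle's theorem each bounded cell contains a point $\xi$ at which $u_1'+u_2'=\ell'$. At this point
$$u_1'=\frac{J+f_2\ell'}{f_1+f_2},$$
so $|u_j'(\xi)|\le Cp(\xi)^2$ for $j=1,2$. It follows that $|S_j|\le Cp^3$ on cells of length at most 1.

If $x$ lies in a longer cell, take an interval $[y,y+1]$ containing $x$ in the closure of that cell. Then
$$S_j(x)=[f_ju_j]_y^{y+1}\Big/\int_y^{y+1}f_j,\qquad \int_y^{y+1}f_j\ge\frac{\max_{[y,y+1]}f_j}{Cp(x)} .$$
Thus $|S_j|\le Cp^3$ and $|u_j'|\le Cp^3$ on every cell.

The jump of $S_1+S_2$ at $x_i$ is $-\nu_i/h(x_i)$. This proves (4) when $x_{i+1}-x_{i-1}>1$. Otherwise put $\rho=\psi_1u_1+\psi_2u_2$, which is continuous and satisfies $|\rho'|\le Cp^4$ on the cells. On a bounded cell $S_1+S_2=\ell'-\rho(\xi)$. Hence $\nu_i/h(x_i)$ is the increment of $\rho$ between the Rolle points of the two cells adjoining $x_i$, and (4) follows. □

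We write $Z_n\to Z$ if $\operatorname{dist}(x,Z_n)\to\operatorname{dist}(x,Z)$ for every $x$. This convergence is metrizable. It allows points to merge or to escape to infinity.

LEMMA 2.2. *Problem* (2) *has a solution $\nu$ for every nonempty closed $Z$. Suppose that $Z_n$ is finite and $(Z_n,\theta_n,\lambda_n,\ell_n)\to(Z,\theta,\lambda,\ell)$. Let $\nu_n$ be the corresponding solutions. For each $a<1$, the measures $h^{-a}\nu_n$ have bounded total variation and converge weakly to $h^{-a}\nu$.*

PROOF. The sum of $\min(1,x_{i+1}-x_{i-1})$ over the $x_i$ in a unit interval is at most 4. For each $\varepsilon>0$, the function $h_n$ belonging to $(\theta_n,\lambda_n)$ is eventually at most $Ch^{1-\varepsilon}$. By (4), $\int h^{-a}d|\nu_n|$ is therefore bounded for every $a<1$. Applying this with a larger $a$ gives tightness.

Any subsequential limit is concentrated on $Z$. For $x\in Z$, choose points of $Z_n$ tending to $x$ and pass to the limit in (2). The limit measure solves (2), and uniqueness gives convergence of the whole sequence. Every nonempty closed set is a limit of finite sets, so existence follows too. □

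Let $L(x)=(1,x)^T/\sigma$, and let $\nu_Z$ be the vector of solutions for the two components of $L$. Define
$$I_Z=\int\nu_Z(dx)\,L(x)^T,\qquad I=I_{\mathbb R}.$$
For $\ell=c^TL$, write $s_Z$ for the element in (3), and $s$ for $s_{\mathbb R}$. Then $c^TI_Zc=\|s_Z\|^2$, so $I_Z$ is positive definite when $Z$ has at least two points. Since $s-s_Z$ is orthogonal to $e_x$ for $x\in Z$,
$$c^T(I-I_Z)c=\|s-s_Z\|^2=\operatorname{dist}^2\big(s,\ \operatorname{span}\{e_x:x\in Z\}\big). \tag{5}$$

LEMMA 2.3. *For $Z=\mathbb R$, the solution of* (2) *has a real analytic density $\nu_\ell$, and*
$$\nu_\ell=-f_jS_j'=f_jA_ju_j,\qquad |\nu_\ell|\le Cp^4h,\qquad |u_j|\le Cp^2 .$$
*If $\ell=1$, then $u_2\ge0$. Suppose further that $f_1/f_2\to0$ as $x\to+\infty$, and let $R=(1-\Phi)/\phi$. Then $\tau(\ell)=-S_2(+\infty)$ exists and, for some $\varepsilon>0$,*
$$\nu_\ell/f_1=A_1\ell-\tau(\ell)\{\sigma\mu R'+(\sigma^2-1)R''\}+O(e^{-\varepsilon x}),\qquad x\to+\infty. \tag{6}$$

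PROOF. The inequalities follow from Lemmas 2.1 and 2.2, applied to the grids $\{i/N:|i|\le N^2\}$. Hence $S_j$ is locally Lipschitz and $u_j\in C^1$. Differentiating $S_1+S_2=\ell'-\rho$ gives $\nu_\ell=h\rho'$, which is continuous. Thus $u_1$ is a classical solution of $f_1A_1u_1=f_2A_2(\ell-u_1)$. This linear equation has analytic coefficients and a nonvanishing leading coefficient, so $u_1$ and $\nu_\ell$ are analytic.

If $f_1/f_2\to0$, it does so at least exponentially fast. Hence, for some $\varepsilon>0$, both $S_2'$ and $S_2+\tau$ are $O(e^{-2\varepsilon x})$. Therefore
$$u_2(x)=-\frac1{g(x)}\int_x^\infty S_2g=\tau R(x)+O(e^{-2\varepsilon x}). \tag{7}$$
Since $u_2'=S_2+xu_2$ and $R'=xR-1$, the first two derivatives of $u_2-\tau R$ are $O(x^2e^{-2\varepsilon x})$. Now use $\nu_\ell/f_1=A_1(\ell-u_2)$ and $A_1R=\sigma\mu R'+(\sigma^2-1)R''$. □

We can now identify $I$ and $I_Z$ statistically. Move $\theta$ in direction $c$, and replace the identity transformation by $x+\varepsilon\chi(x)$, with $\chi$ smooth and compactly supported. Change the sign of the score in the second sample. The two scores then form the element $t_\chi\in\mathcal H$ whose associated functions are $\ell+\chi$ and $-\chi$. The Fisher information divided by $n$ tends to $\|t_\chi\|^2$.

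We have $\langle t_\chi,s\rangle=\int\ell\,\nu_\ell=\|s\|^2$. Also $t_\chi\to s$ when $\chi$ runs through smooth truncations of $-u_2$. Thus $c^TIc=\inf_\chi\|t_\chi\|^2$, and $I^{-1}$ is the semiparametric bound of Begun, Hall, Huang and Wellner (1983).

For data grouped at a finite set $Z$, the scores are the cell averages of $t_\chi$. Averaging preserves the values of the associated functions on $Z$. The least norm is therefore $\|s_Z\|$, attained by matching $\chi$ to $s_Z$ on $Z$. So $I_Z^{-1}$ is the bound for regular estimators based on the grouped counts.

**3. Least squares and the loss from grouping.** We first extend the limit theorem of HT to arbitrary partitions and apply it to their adaptive procedure. We then bound what can be achieved with $k$ cutpoints.

3.1. *Generalized least squares with arbitrary levels.* Let $\alpha_1<\dots<\alpha_k$ be levels in $(0,1)$ at which $\hat\beta_i=F_mG_n^{-1}(\alpha_i)$ also lies in $(0,1)$. The levels and their number may be any measurable functions of the data. Put $x_i=\Phi^{-1}(\alpha_i)$ and $Z_n=\{x_1,\dots,x_k\}$, and let $M$ have rows $(1,x_i)$. The estimator (8) of HT is
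$$\hat\theta=(M^T\hat\Sigma^{-1}M)^{-1}M^T\hat\Sigma^{-1}\Phi^{-1}(\hat\beta), \tag{8}$$
where $\hat\Sigma$ is $\sigma^2[K(x_i,x_j)]$ evaluated at a preliminary estimate $\hat\theta_0$ and at $\lambda=n/m$.

We use two standard facts about the empirical distribution function $U_n$ of a uniform sample [Shorack and Wellner (1986), Chapters 10 and 11]:

1. $\sup_t\sqrt n\,|U_n(t)-t|/\{t(1-t)\}^{1/3}=O_p(1)$.
2. On the set where $0<U_n(t)<1$, the ratios $U_n(t)/t$ and $(1-U_n(t))/(1-t)$ and their reciprocals are uniformly $O_p(1)$.

THEOREM 3.1. *Assume* (1). *Suppose that $\hat\theta_0\to\theta$ and $Z_n\to Z$ in probability, where $Z$ is a nonrandom closed set with at least two points. Then*
$$\sqrt n(\hat\theta-\theta)\to_DN(0,I_Z^{-1}).$$
*The limiting covariance equals $I^{-1}$ if and only if $Z=\mathbb R$.*

PROOF. Define
$$\zeta_n(x)=\sqrt n\,\{F^{-1}F_mG_n^{-1}G(x)-x\},$$
and replace infinite values by 0. Let $\hat\nu$ and $\hat I$ denote $\nu_{Z_n}$ and $I_{Z_n}$ at the estimated parameters. Then (8) is equivalent to
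$$\sqrt n(\hat\theta-\theta)=\frac{\sigma}{\hat\sigma_0}\,\hat I^{-1}\int\zeta_n\,d\hat\nu. \tag{9}$$
By the delta method [van der Vaart and Wellner (1996), Section 3.9], $\zeta_n$ converges weakly, in the uniform norm on each compact interval, to a continuous centered Gaussian process $\zeta$ with covariance $K$. We claim that
$$\sup_xh(x)^{5/6}|\zeta_n(x)|=O_p(1). \tag{10}$$

Where $h(x)<n^{-2/3}$, we use only that a finite probit of $F_m$ is $O(\sqrt{\log n})$. This gives
$$|\zeta_n(x)|\le C\sqrt n\,(\sqrt{\log n}+|x|)\le Ch^{-3/4}\sqrt{\log(1/h)}\le Ch^{-5/6}.$$

Where $h(x)\ge n^{-2/3}$, put $\delta=n^{-1/2}h(x)^{-2/3}\le n^{-1/18}$. Here $|x|\le C\sqrt{\log n}$, so $f$ and $g$ change by factors $1+o(1)$ within distance $O(\delta)$ of $x$. By fact 1, there is a constant $B$ such that, with probability as near 1 as we wish,
$$|G_n-G|\le Bn^{-1/2}g^{1/3},\qquad |F_m-F|\le Bn^{-1/2}f^{1/3}$$
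everywhere. Near $x$ these errors are $O(\delta g(x))$ and $O(\delta f(x))$. Hence, for large constants $B_1,B_2$ and all large $n$,
$$G_n(x-B_1\delta)<G(x)<G_n(x+B_1\delta),$$
and consequently
$$F(x-B_2\delta)<F_mG_n^{-1}G(x)<F(x+B_2\delta).$$
Thus $|\zeta_n(x)|\le B_2h(x)^{-2/3}$ throughout this region, which proves (10).

It follows that $h^{6/7}\zeta_n$ converges weakly to $h^{6/7}\zeta$ in the uniform norm on $\mathbb R$. Apply Lemma 2.2 with $a=6/7$ and the extended continuous mapping theorem. We obtain $\hat I\to I_Z$ in probability and
$$\int\zeta_n\,d\hat\nu\to_D\int\zeta\,d\nu_Z\sim N(0,I_Z).$$
With (9), this proves the first assertion.

If $Z$ misses an open interval, the components of $s_Z$ are constant there. For $c\ne0$ those of $s$ are not, because $\nu_\ell$ is analytic and nonzero. By (5), $I-I_Z$ is then positive definite. □

3.2. *The adaptive choice of levels.* The rule in Section 3.2 of HT depends on an integer $q\ge1$. Starting from height 0, it takes as the next level the first $j/n$ at which the empirical ODC has risen by at least $q/m$. We discard a final point if either coordinate equals 1, since its probit is infinite. The preliminary estimate $\hat\theta_0$ is the ordinary least squares fit to the selected points.

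COROLLARY 3.2. *Assume* (1). *If $1\le q=o(m)$, the adaptive estimator satisfies*
$$\sqrt n(\hat\theta-\theta)\to_DN(0,I^{-1}).$$
*If instead $q/m\to1/(k+1)$ for a fixed $k\ge2$, the limit is $N(0,I_{Z(k)}^{-1})$, where $Z(k)=\{F^{-1}(i/(k+1)):1\le i\le k\}$.*

PROOF. Let $q=o(m)$ and fix a nondegenerate compact interval. Divide the indices $j$ for which $\Phi^{-1}(j/n)$ lies in it into blocks $(j,j+Bq]$, where $B$ is a large integer. A block contains a selected level if at least $q$ healthy observations lie between the diseased order statistics of ranks $j$ and $j+Bq$.

The $G$-probability of that interval has a beta distribution, and exceeds $Bq/(2n)$ with probability $1-O(1/B)$. The ratio $f/g$ is bounded below on compact sets, and the healthy count is conditionally binomial. By Chebyshev's inequality, a block therefore fails with probability at most $C/B+o(1)$, uniformly over the blocks. By Markov's inequality, at least half the blocks succeed with probability at least $1-2C/B-o(1)$.

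There are at most $m/q$ selected levels in all. So the proportion of the $x_i$ in our interval is bounded away from zero in probability. In particular, $Z_n\to\mathbb R$ in probability.

If $q/m\to1/(k+1)$, uniform consistency of the empirical ODC shows that the first $k$ points tend to those of $Z(k)$. There is eventually at most one further point, and it tends to $+\infty$. Hence $Z_n\to Z(k)$ in probability.

It remains to check that $\hat\theta_0$ is consistent. For fixed $B>0$ we have $\Phi^{-1}(Bt)-\Phi^{-1}(t)\to0$ as $t\to0$. Fact 2 and the Glivenko–Cantelli theorem therefore give $F^{-1}F_m(x)-x=o_p(1)$, uniformly where $0<F_m(x)<1$, and likewise for $G_n$. Hence
$$\max_i|\Phi^{-1}(\hat\beta_i)-\mu-\sigma x_i|=o_p(1).$$
Least squares is a projection, so the mean square difference between the fitted and true lines at the $x_i$ is $o_p(1)$. In both cases two disjoint compact intervals each contain a proportion of the $x_i$ bounded away from zero in probability. Thus $\hat\theta_0\to\theta$, and Theorem 3.1 applies. □

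REMARK (Computation). The matrices $P_j=[K_j(x_i,x_l)]^{-1}$ are tridiagonal, and the inverse of $[K(x_i,x_l)]$ is $P_1(P_1+P_2)^{-1}P_2$. With $q=1$, (8) is thus an efficient estimator that needs no tuning or iteration and takes $O(n)$ operations after sorting.

3.3. *A lower bound for $k$ cutpoints.* Fix $d\ne0$ and consider estimation of $d^T\theta$. For example, $d$ may be the gradient of the area under the curve. Put
$$V_Z=d^TI_Z^{-1}d,\qquad V=d^TI^{-1}d,\qquad c=I^{-1}d,\qquad \ell=c^TL,\qquad \gamma=\nu_\ell^2/h .$$

THEOREM 3.3. *Under* (1),
$$\lim_{k\to\infty}k^2\inf_{2\le|Z|\le k}(V_Z-V)=\frac1{12}\left(\int\gamma^{1/3}\right)^3\in(0,\infty). \tag{11}$$
*If $\sigma>1$ and $d^T\theta=\sigma$, the cutpoints $Z(k)$ of Corollary* 3.2 *satisfy*
$$\liminf_{k\to\infty}k\,(V_{Z(k)}-V)\ge\frac{8V^2}{\lambda\sigma^2}. \tag{12}$$

PROOF. By Lemma 2.3, the constant in (11) is positive and finite, and $\gamma=\sum_jS_j'^2f_j$. We have
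$$V_Z\ge2d^Tc-c^TI_Zc=V+c^T(I-I_Z)c .$$
The components of $s_Z$ are constant on cells, so (5) gives
$$V_Z-V\ge\sum_{\text{cells }E}\ \sum_{j=1}^2\ \min_a\int_E(S_j-a)^2f_j. \tag{13}$$

For the lower bound in (11), we need only consider sequences along which the right side of (13) tends to zero. Since $S_1$ is constant on no interval, the mesh then tends to zero on compact sets. A cell in $[-T,T]$ of length $\Delta_i$ contributes $\gamma_i\Delta_i^3/12$, where $\gamma_i\ge0$ differs uniformly by $o(1)$ from the values of $\gamma$ on the cell. By Hölder's inequality,
$$k^2\sum_i\gamma_i\Delta_i^3\ge\Big(\sum_i\gamma_i^{1/3}\Delta_i\Big)^3\to\Big(\int_{-T}^T\gamma^{1/3}\Big)^3 .$$
Now let $T\to\infty$.

For the upper bound, take a continuous probability density $\kappa\ge C^{-1}p^{-2}$. Let $x_i$ and $y_i$ be its quantiles of orders $i/(k+1)$ and $(i-\frac12)/(k+1)$. Near a point $x$ with $|x|\le\log k$, the spacings are at most $Cp(x)^2/k$. Define
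$$\tilde s=\sum_{|x_i|\le\log k}e_{x_i}\int_{y_i}^{y_{i+1}}\nu_\ell .$$
Let $D_j$ be the $j$th component of $\tilde s-s$, shifted by a constant so as to vanish at the $y_i$ nearest the origin. For $|x_i|\le\log k$,
$$D_j(y_{i+1})-D_j(y_i)=\int_{y_i}^{y_{i+1}}\Big(\frac1{f_j(x)}-\frac1{f_j(x_i)}\Big)\nu_\ell(x)\,dx. \tag{14}$$

On compact sets, $x_i$ is the midpoint of $[y_i,y_{i+1}]$ up to $o(1/k)$, so (14) is uniformly $o(k^{-2})$. Hence, on the cell containing $y_i$,
$$D_j(x)=-S_j'(y_i)(x-y_i)+o(1/k).$$
For the tails, note that the integrand in (14) is at most $Cp^7/k$ in absolute value. This gives $k|D_j|\le Cp^8$ for $|x|\le\log k-1$. Beyond that range $|D_j|\le Cp^8$, which contributes $o(k^{-2})$ to $\int D_j^2f_j$. Therefore, with $Z=\{x_1,\dots,x_k\}$,
$$k^2c^T(I-I_Z)c\le k^2\sum_j\int D_j^2f_j\to\frac1{12}\int\frac{\gamma}{\kappa^2}.$$

The argument applies to every direction $c$, with the corresponding $\gamma$. So $I-I_Z=O(k^{-2})$ and $V_Z-V=c^T(I-I_Z)c+O(k^{-4})$. Take $\kappa$ to be a mixture of $\gamma^{1/3}/\int\gamma^{1/3}$ and a Cauchy density, and let the weight of the latter tend to zero. This proves (11).

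For (12), retain only the two end cells in (13). When $\sigma>1$, (6) and its reflection give $S_1'(x)=-2\sigma^2\ell'x+O(1)$ in both tails. Let $X\sim F$. Given $X>x_k$, the variable $\sigma^2x_k(X-x_k)$ tends in law to a standard exponential. By Fatou's lemma, the conditional variance of $S_1(X)$ has lower limit at least $4\ell'^2$. The left tail is the same. Each end cell has $f_1$-mass $1/\{\lambda(k+1)\}$, and here $\ell'=V/\sigma$. This proves (12). □

The lower bound in (11) applies to all regular estimators based on counts in $k+1$ fixed categories. By Theorem 3.1, it also applies to (8) when $k$ data-dependent levels settle down to a nonrandom limit. By (12), when $\sigma>1$ the adaptive rule needs at least order $k^2$ cutpoints to estimate $\sigma$ as well as the best $k$.

**4. Minimum distance estimation for continuous data.** The weighted form of the criterion of HT is
$$Q_n(\theta)=\int_0^1\{F_mG_n^{-1}(t)-\Phi(\mu+\sigma\Phi^{-1}(t))\}^2\,W(dt). \tag{15}$$
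Their Remark 1 also suggests applying $\Phi^{-1}$ to both terms. We consider first the variance and then the shape of the criterion.

4.1. *The effect of the weight.* Transfer $W$ to the scale $x=\Phi^{-1}(t)$. Put $\omega=f^2W$ for (15), and $\omega=W$ for its probit version. The usual linearization of the minimizer, as in Theorem 4.1 of HT, leads to the limit variable
$$B_\omega^{-1}\int L\zeta\,d\omega,\qquad B_\omega=\int LL^T\,d\omega .$$
Its covariance is the sandwich matrix, which we denote by $\Lambda_\omega$.

Call a signed measure $\omega$ admissible if $\int p^2\,d|\omega|<\infty$, $B_\omega$ is nonsingular, and $\int_{-T}^TL\zeta\,d\omega$ converges in mean square as $T\to\infty$. The measure may be chosen with knowledge of the true $\theta$ and $\lambda$.

THEOREM 4.1. *If $\theta\ne(0,1)^T$, there is $\delta=\delta(\theta,\lambda)>0$ such that*
$$\operatorname{tr}(\Lambda_\omega-I^{-1})\ge\delta$$
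*for every admissible $\omega$. If $\theta=(0,1)^T$, then $\omega=\phi(x)\,dx$ gives $\Lambda_\omega=I^{-1}$.*

PROOF. Let
$$\mathbf s=\int e_x\,\nu_{\mathbb R}(dx),\qquad \mathbf t=B_\omega^{-1}\int L(x)e_x\,\omega(dx),$$
both in $\mathcal H^2$. Their Gram matrices are $I$ and $\Lambda_\omega$. Their matrix of cross products is the identity, because $\langle\mathbf s,e_x\rangle=L(x)$. Hence
$$\operatorname{tr}(\Lambda_\omega-I^{-1})=\|\mathbf t-I^{-1}\mathbf s\|^2. \tag{16}$$

At $\theta=(0,1)^T$ we have $K=(1+\lambda)K_2$ and $\nu_\ell=\phi A_2\ell/(1+\lambda)$. The operator $A_2$ maps the affine functions onto themselves. So for $\omega=\phi\,dx$, the vector $\mathbf t$ is a matrix multiple of $\mathbf s$, and the cross products show that this matrix is $I^{-1}$.

Now let $\theta\ne(0,1)^T$, and suppose that (16) tends to zero along a sequence $\omega_r$. The map $(S_1,S_2)\mapsto-f_1S_1'$ is continuous from $\mathcal H$ to the space of distributions. Thus
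$$T_r=B_{\omega_r}^{-1}L\omega_r\to I^{-1}\nu_{\mathbb R}$$
as distributions. If $a_r^T$ and $b_r^T$ are the rows of $B_{\omega_r}$, then $(b_r-xa_r)^TT_r=0$. Normalize $(a_r,b_r)$ to unit length in $\mathbb R^4$ and pass to a subsequence. We obtain affine functions $\ell,\ell^*$, not both zero, with
$$\nu_{\ell^*}(x)=x\,\nu_\ell(x)\qquad\text{for all }x. \tag{17}$$
They are linearly independent, because $\ell\mapsto\nu_\ell$ is injective and its values are continuous functions.

The existence of such a pair is unaffected by an affine change of $x$ or by interchanging the samples. We may therefore assume that $f_1/f_2\to0$ at $+\infty$. Substituting (6) in (17) gives
$$A_1\ell^*-xA_1\ell=\{\tau(\ell^*)-x\tau(\ell)\}\{\sigma\mu R'+(\sigma^2-1)R''\}+O(xe^{-\varepsilon x}).$$
Since $R'\sim-x^{-2}$ and $R''\sim2x^{-3}$, the second factor in braces is asymptotic to a nonzero multiple of $x^{-2}$ or $x^{-3}$. The right side tends to zero, so the polynomial on the left vanishes. A power of $x$ cannot cancel against an exponentially small term, so $\tau(\ell)=\tau(\ell^*)=0$. By linearity $\tau(1)=0$.

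For the affine function 1, (6) now gives $\nu_1/f_1\to\sigma^2>0$. So $S_2$ eventually decreases strictly to its limit 0, and is eventually positive. By the first equality in (7), $u_2$ is eventually negative. This contradicts Lemma 2.3. □

The proof gives no numerical value for $\delta$. It does show that, off the diagonal, even a sequence of weights cannot approach the covariance attained in Corollary 3.2.

4.2. *Local minima of the criterion.* Squared error fitting of a sigmoid can have many local minima for general data [Auer, Herbster and Warmuth (1996)]. In (15) the data form a monotone curve and the weight is fixed in advance. The number of local minima is nevertheless unbounded.

THEOREM 4.2. *Let $W$ have a positive, integrable, continuously differentiable density on $(0,1)$. There are absolutely continuous $F,G$, not binormal, and $c_0>0$ such that, almost surely for all large $n$, the criterion* (15) *has at least $c_0\log n$ local minima in $\{\sigma>1\}$. They lie in disjoint open regions, and each is lower than every value on the boundary of its region.*

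PROOF. Let $w$ be the density of $W$ on the scale $x=\Phi^{-1}(t)$. It is positive and integrable, so $w'\ne0$ somewhere. Move the origin to such a point, and write the fitted curve as $\Phi(a+x/v)$, where $v=1/\sigma$. Put $\bar\Phi=1-\Phi$. For a nondecreasing function $y$, let
$$Q(a,v)=\int\{y(x)-\Phi(a+x/v)\}^2w(x)\,dx .$$

Begin with the step function $y_0$ equal to $\pi_-$ for $x<0$ and $1-\pi_+$ for $x\ge0$. Define
$$E(t,a)=\begin{cases}\Phi(a+t)^2-2\pi_-\Phi(a+t),&t<0,\\ \bar\Phi(a+t)^2-2\pi_+\bar\Phi(a+t),&t>0.\end{cases}$$
For $y=y_0$, up to an additive constant,
$$Q(a,v)=v\int E(t,a)w(vt)\,dt=vw(0)E_0(a)+v^2w'(0)E_1(a)+o(v^2)$$
as $v\to0$, uniformly for bounded $a$, where $E_i(a)=\int t^iE(t,a)\,dt$. With $\Delta=1-\pi_--\pi_+$, direct integration gives
$$E_0'(a)=2\Delta\Phi(a)-1+2\pi_+,\qquad E_0(a)=aE_0'(a)+2\Delta\phi(a)-\pi^{-1/2}.$$

For $a_0$ near zero, choose
$$\Delta=\frac1{2\sqrt\pi\,\phi(a_0)},\qquad \pi_+=\tfrac12-\Delta\Phi(a_0),\qquad \pi_-=\tfrac12-\Delta\bar\Phi(a_0).$$
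These numbers are positive, and $E_0$ is strictly convex with minimum 0 at $a_0$. Since $E_0(a_0)=0$,
$$E_1(a_0)=\int_{-\infty}^{a_0}z(\Phi^2-2\pi_-\Phi)\,dz+\int_{a_0}^\infty z(\bar\Phi^2-2\pi_+\bar\Phi)\,dz .$$
Regard this as a function of $a_0$, with $\pi_\pm$ varying as above. It vanishes at $a_0=0$ and has derivative $1/(2\sqrt\pi)$ there. We can therefore fix $a_0$ so that $w'(0)E_1(a_0)=-3\eta<0$.

Now add a staircase, taking $y=y_0+D$. For constants $N>0$ and $0<r<1$, let
$$D(x)=\begin{cases}0,&x\le0,\\ Nr^j,&r^j\le x<r^{j-1},\quad j>j_0,\\ Nr^{j_0},&x\ge r^{j_0}.\end{cases}$$
The integer $j_0$ is chosen last, so that $Nr^{j_0}<\pi_+$. Then $y$ is nondecreasing with values in $(0,1)$, and $D(x)\le Nx$ for $x>0$. For a constant $Q_*$,
$$Q(a,v)-Q_*=vw(0)E_0(a)+v^2\{w'(0)E_1(a)+w(0)H(a,v)+o(1)\},$$
where
$$H(a,v)=2\int_0^\infty v^{-1}D(vt)\,\bar\Phi(a+t)\,dt .$$

At $v=r^j$ we have $H\ge2N\int_1^\infty\bar\Phi(a+t)\,dt$. Choose $N$ so that $w'(0)E_1+w(0)H\ge1$ at these values of $v$ whenever $|a-a_0|\le1$. At $v=r^{j+1/2}$, the quantity $v^{-1}D(vt)$ is at most $Nr^{1/2}$ for $t<r^{-1/2}$, and at most $Nt$ otherwise. Choose $r$ so small that $w(0)H(a_0,r^{j+1/2})\le\eta$.

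For all large $j$, it follows that $Q\ge Q_*$ on the boundary of the rectangle
$$\{|a-a_0|\le1,\ r^{j+1}\le v\le r^j\},$$
while $Q(a_0,r^{j+1/2})\le Q_*-\eta r^{2j+1}$.

Let $\Gamma(t)$ be $y$ on the original scale, extended as a constant beyond each end of $(0,1)$. Complete its graph over $(0,1)$ by vertical segments to a monotone path from $(0,0)$ to $(1,1)$. Parametrizing this path by length gives Lipschitz distribution functions $(G,F)$ whose ODC is $\Gamma$, except at its jumps.

By the Dvoretzky–Kiefer–Wolfowitz inequality, almost surely for large $n$, both empirical distribution functions are uniformly within $\varepsilon_n=C\sqrt{(\log n)/n}$ of their limits. Then
$$|F_mG_n^{-1}(t)-\Gamma(t)|\le\varepsilon_n+\Gamma(t+2\varepsilon_n)-\Gamma(t-2\varepsilon_n).$$
All the increase of $\Gamma$ occurs in a compact subset of $(0,1)$, near which $W$ has bounded density. Hence $\sup|Q_n-Q|=O(\varepsilon_n)$. Every rectangle with $j$ large and $\eta r^{2j+1}>2\sup|Q_n-Q|$ therefore contains a local minimum of $Q_n$ below all its boundary values. There are at least $c_0\log n$ such rectangles. □

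REMARK (Smooth curves). Any finite number of these minima survive a small change of $\Gamma$ in $L_1(W)$. So any prescribed number of local minima occurs, almost surely for large $n$, for some smooth ODC with bounded slope. Moreover, (15) depends only on the ordering of the pooled sample, and every ordering has positive probability under (1). The data sets in Theorem 4.2 can therefore arise in the binormal model itself.

## REFERENCES

AUER, P., HERBSTER, M. and WARMUTH, M. K. (1996). Exponentially many local minima for single neurons. *Adv. Neural Inf. Process. Syst.* **8** 316–322.

BEGUN, J. M., HALL, W. J., HUANG, W. M. and WELLNER, J. A. (1983). Information and asymptotic efficiency in parametric–nonparametric models. *Ann. Statist.* **11** 432–452.

BICKEL, P. J. (1986). Efficient testing in a class of transformation models. In *Proceedings of the 45th Session of the International Statistical Institute*. ISI, Amsterdam.

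BOOS, D. D. (1981). Minimum distance estimators for location and goodness of fit. *J. Amer. Statist. Assoc.* **76** 663–670.

CAI, T. and MOSKOWITZ, C. S. (2004). Semi-parametric estimation of the binormal ROC curve for a continuous diagnostic test. *Biostatistics* **5** 573–586.

DAVIDOV, O. and NOV, Y. (2012). Improving an estimator of Hsieh and Turnbull for the binormal ROC curve. *J. Statist. Plann. Inference* **142** 872–877.

DORFMAN, D. D. and ALF, E. (1969). Maximum likelihood estimation of parameters of signal detection theory and determination of confidence intervals: rating method data. *J. Math. Psych.* **6** 487–496.

EUBANK, R. L. (1981). A density-quantile function approach to optimal spacing selection. *Ann. Statist.* **9** 494–500.

GNEITING, T. and VOGEL, P. (2018). Receiver operating characteristic (ROC) curves. arXiv:1809.04808.

HSIEH, F. (1995). The empirical process approach for semiparametric two-sample models with heterogeneous treatment effect. *J. Roy. Statist. Soc. Ser. B* **57** 735–748.

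HSIEH, F. (1996). A transformation model for two survival curves: an empirical process approach. *Biometrika* **83** 519–528.

HSIEH, F. and TURNBULL, B. W. (1996). Nonparametric and semiparametric estimation of the receiver operating characteristic curve. *Ann. Statist.* **24** 25–40.

PARZEN, E. (1979). Nonparametric statistical data modeling. *J. Amer. Statist. Assoc.* **74** 105–121.

SACKS, J. and YLVISAKER, D. (1966). Designs for regression problems with correlated errors. *Ann. Math. Statist.* **37** 66–89.

SHORACK, G. R. and WELLNER, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley, New York.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

ZHOU, X.-H. and LIN, H. (2008). Semi-parametric maximum likelihood estimates for ROC curves of continuous-scale tests. *Statistics in Medicine* **27** 5271–5290.
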